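# Exponential limits on unknown input delays and on the observer dimension in finite-dimensional control of 2D parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-dimensional observer-based controllers stabilize the 2D heat equation $z_t=\Delta z+qz$, under a controllability and observability condition, if the observer dimension $N$ is large enough and the delays are small enough. We ask how these requirements depend on the number $m$ of unstable modes when $q\to\infty$ and the domain, actuators and sensors are fixed. Let $\kappa=3+2\sqrt2$. With one actuator and one sensor of any $L^2$ shapes, in the domain or on its Neumann boundary, a finite-dimensional linear time-invariant controller can tolerate all input delays in $[0,h]$ only if $h\le\kappa^{-m+o(m)}$. The reason is that in 2D the zeros of the transfer function obey the same Weyl law as its poles. Known delays of order $q^{-2}$ are tolerated. For a collocated boundary pair, $h\le\kappa^{-2m+o(m)}$, and the modal observer needs $N\ge\kappa^{4m-o(m)}$ for every choice of nominally stabilizing gains. With $d$ collocated boundary pairs, designs that rely only on the magnitudes of the neglected coefficients need $N\ge\kappa^{4m/d-o(m)}$. The last three exponents are attained on explicit rectangles.

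**Keywords:** 2D parabolic PDEs, observer-based control, delay margin, spillover, Weyl law.

## 1. Introduction

Modal decomposition is the classical route to finite-dimensional controllers for parabolic PDEs [1]. Sufficient conditions on the controller dimension have been obtained from robust stabilization [5], from small-gain arguments [9] and from linear matrix inequalities (LMIs) [12]. The LMI method covers fast-varying delays in 1D [13].

For 2D and 3D equations, stability for large observer dimension was proved in [14], and semilinear equations were treated in [4]. On generic Dirichlet domains one actuator is enough [3]. Wang and Fridman [20] gave LMIs for the 2D heat equation with input and output delays and proved their feasibility for large $N$ and small delays. They point out that a single boundary actuator or sensor can be used. These works give no lower bound on $N$ that is valid for all gains, and no upper bound on the tolerable delay.

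Two features of [20] prompt our question. Its abstract speaks of an unknown input delay, whereas its observer uses the delayed input and therefore knows the delay. Also, the observer dimensions in its example rise from 2–8 for one unstable mode to 7–55 for three. *What is lost if the input delay really is unknown, and how fast must the observer grow?* Our answers compare with earlier work as follows.

- Upper bounds on the delay margin of rational plants in terms of individual poles and zeros are given in [15], and lower bounds in [17, 18]. We show that, for one actuator and one sensor in 2D, no placement avoids right half-plane zeros as $q$ grows. The margin of time-invariant controllers is therefore exponentially small. This can fail in 1D, and it fails after a generic second sensor is added.
- The results of [5, 8] concern the worst unmodelled dynamics of a given norm. For one collocated boundary pair, we show that the *actual* neglected modes prevent stability for all nominally stabilizing gains unless $N$ is exponentially large.
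- For collocated boundary pairs on explicit rectangles, the controller of [20] with suitable gains attains our exponents, also under fast-varying delays.

*Notations and preliminaries.* Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain. Let $\Gamma_N\subset\partial\Omega$ be relatively open, and let $\Gamma_D=\partial\Omega\setminus\Gamma_N$ have positive length. Put $V=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\}$. Denote by $0<\lambda_1\le\lambda_2\le\dots$ and $\phi_n$ the eigenvalues and orthonormal eigenfunctions of $-\Delta$ with form domain $V$. They lie between the Neumann and Dirichlet eigenvalues, so Weyl's law holds:
$$\lambda_n/n\to4\pi/|\Omega|.\tag{1.1}$$
Set
$$p_n=q-\lambda_n,\quad m=\#\{n:p_n>0\},\quad N_0=\#\{n:p_n\ge-1\},\quad \Pi_j=\prod_{n\le m,\ n\ne j}\frac{|p_j-p_n|}{p_j+p_n}.$$
Both $m$ and $N_0$ are asymptotic to $|\Omega|q/(4\pi)$. All $o(\cdot)$ terms refer to $q\to\infty$ and are independent of $N$ and of the controller. The open right half-plane is $\mathbb C_+$, and $\mu$ is normalized arc length on the unit circle. The *disc variable centred at* $a>0$ is $w=(s-a)/(s+a)$.

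**Lemma 1.1.** Fix $\theta\in\mathbb R$ and put $x_n=p_n+\theta$. Let $I_q$ be a set of $m+o(m)$ indices with $x_n>0$, and let $s_q\in\mathbb C_+$ satisfy $s_q/q\to1/\sqrt2$. Then
$$\prod_{n\in I_q}\Big|\frac{s_q-x_n}{s_q+x_n}\Big|\le\kappa^{-m+o(m)}.$$
In particular, for $j_*=\lceil(1-1/\sqrt2)m\rceil$ we have $p_{j_*}/q\to1/\sqrt2$ and $\Pi_{j_*}\le\kappa^{-m+o(m)}$.

*Proof.* By (1.1), the points $x_n/q$ become uniformly distributed on $[0,1]$. Let
$$U(x)=\int_0^1\log\frac{x+y}{|x-y|}\,dy .$$
On $(0,1)$ we have $U(x)=\log\frac{1+x}{1-x}+x\log\frac{1-x^2}{x^2}$ and $U'(x)=\log\frac{1-x^2}{x^2}$. On $[1,\infty)$, $U$ decreases. Hence
$$\max_{x\ge0}U(x)=U(1/\sqrt2)=\log\kappa.\tag{1.2}$$
Truncate the kernel $\log|(s+y)/(s-y)|$ from above, pass to the limit in $q$, and remove the truncation by monotone convergence. ∎

**Lemma 1.2.** For $F$ analytic in the unit disc let $M(F)=\sup_{r<1}\int|F(rw)|^{1/4}d\mu(w)$. Then $M$ is subadditive, it is unchanged when a finite Blaschke factor is divided out, and
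$$|F(w)|^{1/4}\le\frac{1+|w|}{1-|w|}M(F).$$
If $F$ omits $(-\infty,0]$, then $M(F)\le\sqrt2\,|F(0)|^{1/4}$.

*Proof.* Subadditivity is clear. The next two claims follow from the subharmonicity of $|F|^{1/4}$. For the last one, integrate $|F|^{1/4}\le\sqrt2\,\mathrm{Re}\,F^{1/4}$. ∎

## 2. Unknown input delay

### 2.1 System under consideration and controllers

Consider $z_t=\Delta z+qz$ in $\Omega$, with $z=0$ on $\Gamma_D$ and a Neumann condition on $\Gamma_N$. There are $d$ actuators and $d$ sensors, with shapes $\mathbf b$ and $\mathbf c$ that do not depend on $q$. Each component belongs to $L^2(\Omega)$ (non-local actuation or sensing) or to $L^2(\Gamma_N)$ (Neumann actuation or boundary sensing). Let $\mathbf b_n,\mathbf c_n\in\mathbb R^d$ be their integrals against $\phi_n$. For $d=1$ we write $b,c,b_n,c_n$. The modes of $z$ satisfy
$$\dot z_n(t)=p_nz_n(t)+\mathbf b_n^{T}u(t-\tau_u),\qquad y(t)=\sum_n\mathbf c_nz_n(t-\tau_y).\tag{2.1}$$
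The shapes define bounded functionals on $V$. Therefore
$$\sum_n\frac{|\mathbf b_n|^2+|\mathbf c_n|^2}{\lambda_n}<\infty,\qquad \varepsilon_N:=\sum_{n>N}\frac{|\mathbf b_n||\mathbf c_n|}{\lambda_n}\to0.\tag{2.2}$$
In particular, $\sum_{n\le N_0}(|\mathbf b_n|^2+|\mathbf c_n|^2)=O(q)$.

For $N\ge N_0$ we consider the observer-based controller
$$\begin{aligned}
\dot{\hat z}_n(t)&=p_n\hat z_n(t)+\mathbf b_n^Tu(t-\hat\tau_u)+l_n\iota(t),\qquad n\le N,\\
\iota(t)&=y(t)-\sum_{n\le N}\mathbf c_n\hat z_n(t-\tau_y),\qquad u=-K_0\hat z^{N_0}.
\end{aligned}\tag{2.3}$$
Here $\hat z^{N_0}=\mathrm{col}\{\hat z_n\}_{n\le N_0}$ and $l_n=0$ for $n>N_0$. The controller of [20] has $\hat\tau_u=\tau_u$. For an unknown input delay one takes $\hat\tau_u=0$. Over $n\le N_0$, put
$$A_0=\mathrm{diag}\{p_n\},\quad B_0=\mathrm{col}\{\mathbf b_n^T\},\quad C_0=[\mathbf c_1,\dots,\mathbf c_{N_0}],\quad L_0=\mathrm{col}\{l_n\}.$$
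As in [20], the gains are always *nominally stabilizing*: $A_0-B_0K_0$ and $A_0-L_0C_0$ are Hurwitz.

The delays are measurable with values in $[0,\tau_M]$. For $n>N_0$ we have $|z_n(t)|\le|z_n(0)|+|\mathbf b_n|\sup|u|/|p_n|$. So, by (2.2), $z$ is continuous in $V$ and depends boundedly on $u$ on finite intervals. Picard iteration gives a unique closed-loop solution for every continuous initial history. *Stability* means exponential stability of $z$ in $V$ together with the controller state.

By an *LTI controller* we mean any finite-dimensional system $\dot x_c=A_cx_c+B_cy$, $u=-C_cx_c$. Its transfer function is $K(s)=C_c(sI-A_c)^{-1}B_c$. For $\tau_y=\hat\tau_u=0$, (2.3) is of this type.

Now take one actuator, $\tau_y=0$ and a constant delay $\tau_u=\tau$. Let
$$G(s)=\sum_n\frac{\mathbf c_nb_n}{s-p_n},\qquad \chi_\tau(s)=\det(sI-A_c)\prod_{p_n\ge0}(s-p_n)\,\big(1+e^{-s\tau}K(s)G(s)\big).$$
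Eliminating the stable modes shows that the zeros of $\chi_\tau$ in $\overline{\mathbb C}_+$ are the exponents of the non-decaying exponential solutions. Stability excludes such zeros. The *delay margin* $h^*(q)$ is the supremum of those $h$ for which some LTI controller gives
$$\chi_\tau(s)\ne0,\qquad s\in\overline{\mathbb C}_+,\quad\tau\in[0,h].\tag{2.4}$$
We set $h^*=0$ if there is no such controller. An upper bound on $h^*$ also limits time-varying delays.

### 2.2 Zeros of the transfer function

**Lemma 2.1.** Let $d=1$ and $G\not\equiv0$. For every $\varphi\in C_c^2(\mathbb C)$,
$$\sum_{\text{zeros }s\text{ of }G}\varphi(s/q)-\sum_{\text{poles }p\text{ of }G}\varphi(p/q)=O(\sqrt q),$$
where zeros are counted with multiplicity.

*Proof.* Write $G(s)=\mathcal G(s-q)$, where $\mathcal G(s)=\sum b_nc_n/(s+\lambda_n)$ does not depend on $q$. Split $\mathcal G=\mathcal G_+-\mathcal G_-$ according to the sign of $b_nc_n$. Each $\mathcal G_\pm$ is zero or maps $\mathbb C\setminus(-\infty,0]$ into itself.

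Parametrize this slit plane by $s=\big(\frac{1+w}{1-w}\big)^2$, $|w|<1$. Lemma 1.2 gives $M(\mathcal G)<\infty$, so the circular means of $\log^+|\mathcal G|$ are bounded. The means of $\log|\mathcal G|$ increase with the radius $r$. Hence the means of $\big|\log|\mathcal G|\big|$ are bounded for $\frac12\le r<1$.

We have $|ds/dw|^2\le64|1-w|^{-6}$. Also, $|s|\le R$ with $R\ge1$ implies $|1-w|\ge R^{-1/2}$. Thus
$$\iint_{|s|\le R}\big|\log|\mathcal G|\big|\,dA\le C+C\int_0^1\min\{R^3,(1-r)^{-6}\}\,dr=O(R^{5/2}).$$
The difference in the statement equals $\frac1{2\pi q^2}\iint\log|G(s)|\,(\Delta\varphi)(s/q)\,dA(s)$. Taking $R=O(q)$ proves the claim. ∎

### 2.3 Delay margin analysis and main result

Let $d=1$ and suppose that (2.4) holds with $h>0$. Each $p_n\ge0$ is then simple and has $b_nc_n\ne0$, since otherwise $\chi_0(p_n)=0$. The sensitivity
$$S=\frac1{1+KG}=\frac{\det(sI-A_c)\prod_{p_n\ge0}(s-p_n)}{\chi_0}$$
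is analytic on $\overline{\mathbb C}_+$ and tends to $1$ at infinity. It equals $0$ at $p_1,\dots,p_m$ and $1$ at the zeros of $G$. Moreover, $\chi_\tau/\chi_0=1+(e^{-s\tau}-1)(1-S)$.

As in [15], we replace the delay by an all-pass factor. For $\theta\in[0,h]$ let
$$D_\theta(s)=1+\Big(\frac{1-\theta s/2}{1+\theta s/2}-1\Big)(1-S(s)).$$
At $s=i\omega\neq0$ the fraction equals $e^{-i\omega\tau}$ with $\tau=\frac2\omega\arctan\frac{\omega\theta}2\in[0,h]$. So $D_\theta$ has no imaginary zeros. It tends to $1$ at infinity uniformly in $\theta$, and $D_0=1$. By the argument principle it has no zeros in $\mathbb C_+$.

Since $(1+\theta s/2)D_\theta=1-\theta s(\frac12-S)$ and $\theta\in[0,h]$ is arbitrary,
$$\Psi(s):=1-\tfrac12hs+hsS(s)\quad\text{omits }(-\infty,0]\text{ on }\mathbb C_+.\tag{2.5}$$
In particular, $\Psi(p_n)=1-hp_n/2\in(0,1)$ for $n\le m$. At a zero $s_0\in\mathbb C_+$ of $G$ we have $\Psi(s_0)=1+hs_0/2$.

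*Arbitrary shapes.* Apply Lemma 2.1 with $\varphi\ge0$ supported in a small disc about $1/\sqrt2$ and positive at its centre. By (1.1), the sum over the poles is of order $q$. The sum over the zeros is therefore positive for large $q$. Since the disc is arbitrary, $G$ has a zero $s_q$ with $s_q/q\to1/\sqrt2$.

Use the disc variable centred at $p_{j_*}$. By (2.5) and Lemma 1.2,
$$M(hsS)\le M(\Psi)+1+M(hs/2)\le1+2\sqrt2<4.$$
Divide $hsS$ by $\mathcal B(s)=\prod_{n\le m}\frac{s-p_n}{s+p_n}$ and evaluate at $s_q$. There $S=1$, and $|w|\le\frac12$ for large $q$. Lemmas 1.1 and 1.2 give
$$h|s_q|\le12^4|\mathcal B(s_q)|\le\kappa^{-m+o(m)}.$$

*Collocated shapes.* Let $c=b$ and $m\ge2$. The residues of $G$ are positive, so $G$ has a zero $s_n$ in each interval $(p_{n+1},p_n)$, $n<m$. By (2.5), $f=\log\Psi$ is analytic with $|\mathrm{Im}f|<\pi$. It is negative at the $p_n$ and positive at the $s_n$.

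Use the disc variable centred at $p_j$, $j\le m$. Let $w_k$ be the images of these $2m-1$ points, and let $\Theta$ be the real Blaschke product whose zeros are the nonzero $w_k$. The numbers $(w\Theta)'(w_k)$ alternate in sign, as do the $f(w_k)$. So all terms of
$$\int f\,\overline\Theta\,d\mu=\sum_k\frac{f(w_k)}{(w\Theta)'(w_k)}$$
have the same sign. As $f(0)$ is real, $\|f-f(0)\|_{L^2(\mu)}=\sqrt2\,\|\mathrm{Im}f\|_{L^2(\mu)}\le\sqrt2\pi$. Hence
$$|f(0)|/|\Theta(0)|\le|f(0)|+\sqrt2\pi.$$
Pair each $s_n$ with the adjacent pole on the side away from $p_j$. The factor of $s_n$ in $|\Theta(0)|$ is smaller than the factor of that pole, so $|\Theta(0)|\le\Pi_j^2$. Finally, $|f(0)|\ge hp_j/2$. We have proved the following.

**Theorem 2.1.** Let $d=1$. For all shapes $b,c$,
$$h^*(q)\le\kappa^{-m+o(m)}.$$
If $c=b$ and $m\ge2$, then for every $j\le m$
$$h^*(q)\le\frac{2\sqrt2\,\pi}{p_j}\,\frac{\Pi_j^2}{1-\Pi_j^2},\tag{2.6}$$
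and consequently $h^*(q)\le\kappa^{-2m+o(m)}$.

The zeros are the only cause of this exponential decay. For rational plants, compare the next statement with [17].

**Proposition 2.1.** Take one actuator and any number of sensors. Suppose that $m\ge1$, $q$ is not an eigenvalue, $\lambda_1,\dots,\lambda_m$ are simple, and $\mathbf c_nb_n\ne0$ for $n\le m$. If the column $G$ has no zero in $\overline{\mathbb C}_+$, then $h^*(q)\ge(2\sum_{n\le m}p_n)^{-1}$.

*Proof.* The entries of $\mathcal BG$ belong to the disc algebra of $\mathbb C_+$, and their only common zero is $\infty$. Their greatest common inner divisor is thus $e^{-as}$ with $a\ge0$. If $a>0$, the impulse response $\sum\mathbf c_nb_ne^{p_nt}$ vanishes on $(0,a)$. It is analytic for $t>0$ and nonzero, so $a=0$.

By the Beurling–Rudin theorem [10, Ch. 6], a closed ideal without a common inner factor consists of all functions that vanish on its common zero set. Hence $1-\mathcal B$ is a uniform limit of functions $K\mathcal BG$. We can take $K$ real, rational and stable, and also strictly proper because $\mathcal BG$ vanishes at infinity.

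Let the approximation error be $\epsilon$. Since $|1-\mathcal B(s)|\le2\sum_{n\le m}p_n/|s|$,
$$\big|\mathcal B\,(1+e^{-s\tau}KG)-1\big|\le|1-\mathcal B|\,|e^{-s\tau}-1|+\epsilon\le2\tau\sum_{n\le m}p_n+\epsilon .$$
This gives (2.4) whenever $2h\sum_{n\le m}p_n+\epsilon<1$. ∎

**Remark 2.1.** Add a sensor $c_2\in L^2(\Omega)$ to a stabilizable pair $b,c$. At each of the countably many zeros of $\mathcal G$, the new entry of $G$ is a nonzero linear functional of $c_2$. So, for $c_2$ outside countably many hyperplanes and $q$ not an eigenvalue, the margin is at least of order $q^{-2}$.

In 1D there are only $O(\sqrt q)$ unstable poles, and Lemma 2.1 forces no zeros. Indeed, a flux input at one end of $(0,1)$ and a temperature sensor at the other, insulated, end give $G=1/(\sqrt{s-q}\,\sinh\sqrt{s-q})$. The proof of Proposition 2.1 then gives a margin at least of order $q^{-3/2}$ with one sensor.

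## 3. Observer dimension

### 3.1 The closed-loop system

In this section all delays are zero. Let $N\ge N_0$. Take any LTI controller that stabilizes the *$N$-mode model*, that is, (2.1) restricted to $n\le N$. Add a signal $\zeta$ to the output of this model, and let $-T(s)$ be the closed-loop transfer function from $\zeta$ to $u$. It is stable and strictly proper. Denote its McMillan degree by $\nu$.

For any controller of order at most $N$ we have $\nu\le2N$. For (2.3) we have $\nu\le2N_0$, because $T$ is realized by the states $\hat z_n$ and $z_n-\hat z_n$ with $n\le N_0$.

The function $T$ satisfies, for $n,k\le m$,
$$\mathbf b_n^TT(p_n)=0,\qquad T(p_k)\mathbf c_k=0,\qquad\mathbf b_n^TT'(p_n)\mathbf c_k=\delta_{nk}\ \text{ if }p_n=p_k.\tag{3.1}$$
Indeed, the transfer function from $\zeta$ to $z_n$ is $-\mathbf b_n^TT(s)/(s-p_n)$ and is stable. This gives the first identity. For $\zeta=-\mathbf c_ke^{p_kt}$ the loop has exactly one solution proportional to $e^{p_kt}$. It is $z_n=\delta_{nk}e^{p_kt}$ with the controller at rest, which gives the other two.

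In the PDE the neglected modes close a second loop, $\zeta=E_Nu$, where
$$E_N(s)=\sum_{n>N}\frac{\mathbf c_n\mathbf b_n^T}{s-p_n}.$$
A zero of $\det(I+TE_N)$ in $\overline{\mathbb C}_+$ produces a non-decaying exponential solution. Stability of the PDE therefore requires
$$\det(I+T(s)E_N(s))\ne0,\qquad s\in\overline{\mathbb C}_+.\tag{3.2}$$

**Lemma 3.1.** If $\mathbf c=\mathbf b\in L^2(\Gamma_N)^d$ is nonzero, then $\varepsilon_N\asymp N^{-1/2}$.

*Proof.* It suffices to treat one nonzero component. For $s\ge1$,
$$\mathcal G(s)=\sum_n\frac{b_n^2}{s+\lambda_n}=\sup_{v\in V\setminus\{0\}}\frac{(\int_{\Gamma_N}bv)^2}{\|\nabla v\|_{L^2}^2+s\|v\|_{L^2}^2}.$$
The trace inequality $\|v\|^2_{L^2(\partial\Omega)}\le C\|v\|_{L^2}\|v\|_{H^1}$ gives $\mathcal G(s)\le C_2s^{-1/2}$.

Take a smooth $\varphi$ that vanishes near $\Gamma_D$ and has $\int_{\Gamma_N}b\varphi\ne0$. The function $v=\varphi\max\{0,1-\sqrt s\,\mathrm{dist}(\cdot,\partial\Omega)\}$ has support of area $O(s^{-1/2})$. It gives $\mathcal G(s)\ge C_1s^{-1/2}$.

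Now $\varepsilon_N\le2\mathcal G(\lambda_N)$ and $\sum_{n\le N}b_n^2\le2\lambda_N\mathcal G(\lambda_N)$. So for $R>1$ and large $N$,
$$\varepsilon_N\ge\mathcal G(R\lambda_N)-\tfrac2R\mathcal G(\lambda_N)\ge(C_1R^{-1/2}-2C_2R^{-1})\lambda_N^{-1/2}.$$
Fix a large $R$ and use (1.1). ∎

### 3.2 One actuator and one sensor

Condition (3.2) does not say that $TE_N$ is small. We pass to the logarithm, as is done in the design of stable controllers [7], and control it by the degree of $T$. See [19] for order bounds in that setting.

**Lemma 3.2.** Let $T$ be rational of degree at most $\nu$, without poles in the closed unit disc, and with $T(0)=0$. Let $E$ be analytic in the disc with $|E|\le1$ and $\eta=|E(0)|>0$. If $1+TE$ is continuous and zero-free on the closed disc, then
$$\int\big|\log|1+TE|\big|\,d\mu\le2(\nu+1)\log(66/\eta).$$

*Proof.* Let $R=\eta/2$. By the Schwarz–Pick lemma, $|E|\ge\eta/2$ for $|w|\le R$. Each circle $|w|=r\le R$ contains a point $w_r$ with $|TE|\le1$. Otherwise, by Rouché's theorem, $1+TE$ would have a zero inside, because $TE$ has one.

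Write $T=P/Q$ in lowest terms with $Q(0)=1$. Then $|Q|\le2^\nu$ on the disc and $\int\log|Q|\,d\mu=0$. With $P=\gamma\prod_k(w-a_k)$ we obtain
$$|\gamma|\prod_k\big|r-|a_k|\big|\le|P(w_r)|\le2^{\nu+1}/\eta .$$
For every $x\ge0$,
$$\frac1R\int_0^R\log|r-x|\,dr\ge\log\frac{R(1+x)}{6e}.$$
For $x\le2$ this holds because the left side is at least $\log\frac R{2e}$. For $x>2$ it holds because $|r-x|\ge(1+x)/2$.

Averaging logarithms over $r$ gives, on the unit circle,
$$|P|\le|\gamma|\prod_k(1+|a_k|)\le(24e/\eta)^\nu\,2/\eta .$$
Hence $|P|+|Q|\le(66/\eta)^{\nu+1}$. Since $\log^+|1+TE|\le\log(|P|+|Q|)-\log|Q|$, its mean is at most $(\nu+1)\log(66/\eta)$. The mean of $\log|1+TE|$ is zero, which accounts for the factor $2$. ∎

Let $d=1$ and assume (3.2). By (3.1), the $p_n$ with $n\le m$ are distinct and $b_nc_n\ne0$. The function $1+TE_N$ is positive on $(0,\infty)$. Let $f=\log(1+TE_N)$ be real there. Then
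$$f(p_n)=0,\qquad f'(p_n)=E_N(p_n)/(b_nc_n),\qquad n\le m.$$

Fix $j\le m$ with $E_N(p_j)\ne0$ and use the disc variable centred at $p_j$, so that $ds/dw=2p_j$ at $w=0$. Let $\Theta$ be the real Blaschke product vanishing at the images of the other $p_n$, $n\le m$. Then $|\Theta(0)|=\Pi_j$. For $k=1,2$ we have $\int\overline{fw\Theta^k}\,d\mu=0$, and so
$$\frac1{2\pi i}\oint\frac{f\,dw}{w^2\Theta^k}=\int2\,\mathrm{Re}f\;\overline{w\Theta^k}\,d\mu .\tag{3.3}$$

For $k=1$ the only pole on the left is $w=0$. For $k=2$ and $c=b$, the poles are the zeros $w_n$ of $w\Theta$, and their residues $\frac{df}{dw}(w_n)/(w\Theta)'(w_n)^2$ are all positive. In both cases the modulus of (3.3) is at least that of the residue at $0$. Lemma 3.2, applied after normalizing $E_N$, yields
$$|E_N(p_j)|\le\frac{2(\nu+1)|b_jc_j|}{p_j}\,\Pi_j^k\,\log\frac{66\|E_N\|_\infty}{|E_N(p_j)|}.\tag{3.4}$$

For general shapes, $\|E_N\|_\infty=O(q)$. So either $|E_N(p_j)|\le\kappa^{-m}$, or the logarithm is $O(m)$. For $c=b$ we have $E_N(p_j)\ge\varepsilon_N$ and
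$$\frac{\|E_N\|_\infty}{E_N(p_j)}=\frac{E_N(0)}{E_N(p_j)}\le\frac{\lambda_{N+1}-\lambda_j}{\lambda_{N+1}-q}\le q+1.$$
Together with Lemmas 1.1 and 3.1, this establishes the next theorem.

**Theorem 3.1.** Let $d=1$ and $N\ge N_0$. Suppose that an LTI controller stabilizes both the $N$-mode model and the delay-free PDE. Then $|E_N(p_{j_*})|\le\nu\kappa^{-m+o(m)}$. If $c=b$, then for every $j\le m$
$$\varepsilon_N\le\frac{2(\nu+1)b_j^2}{p_j}\,\Pi_j^2\,\log\Big(66\,\frac{\lambda_{N+1}-\lambda_j}{\lambda_{N+1}-q}\Big).\tag{3.5}$$
In particular, let $c=b\in L^2(\Gamma_N)$. The controller (2.3) needs $N\ge\kappa^{4m-o(m)}$ for all nominally stabilizing gains. Any controller of order at most $N$ that stabilizes both systems needs $N\ge\kappa^{4m/3-o(m)}$.

**Remark 3.1.** The first claim also gives exponential growth without collocation. Take the rectangle of Section 4.2, the Neumann actuator $b=x_1$ and the non-local sensor $c=x_1$. Along the modes $(1,l)$ we have
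$$|E_{n-1}(p_{j_*})-E_n(p_{j_*})|\ge|b_nc_n|/\lambda_n\asymp n^{-3/2},\qquad n\asymp l^2.$$
If (2.3) can be tuned to stabilize the PDE for every $N\ge\bar N$, then $\bar N\ge\kappa^{2m/3-o(m)}$.

### 3.3 Several actuators and sensors

Call a controller *tail-robust* if it stabilizes (2.1) without delays whenever $\mathbf b_n,\mathbf c_n$, $n>N$, are replaced by real vectors of no larger norms. Any test that sees these coefficients only through bounds on their size certifies this property. The LMIs of [20, Theorem 2.1] are such a test.

Suppose that the controller is tail-robust and $\varepsilon_N>0$. Replace $\mathbf b_n$ by $\theta|\mathbf b_n|\mathbf e_i$ and $\mathbf c_n$ by $|\mathbf c_n|\mathbf e_k$, where $|\theta|\le1$ and $\mathbf e_i,\mathbf e_k$ are coordinate vectors. Then (3.2) reads
$$1+\theta\,\mathcal E\,T_{ik}\ne0,\qquad\mathcal E(s)=\sum_{n>N}\frac{|\mathbf b_n||\mathbf c_n|}{s-p_n}.$$
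So $F=1+\mathcal ET_{ik}$ omits $(-\infty,0]$, and $0<F(1)<2$. Lemma 1.2 in the disc variable centred at $1$ gives $|F(s)|\le8|s+1|^8$ for $\mathrm{Re}\,s\ge1$. The terms of $\mathcal E(s)$ lie in one quadrant, so $|\mathcal E(s)|\ge\varepsilon_N/(2|s+1|)$. Thus
$$\|T(s)\|\le18d\,|s+1|^9/\varepsilon_N,\qquad\mathrm{Re}\,s\ge1.\tag{3.6}$$

The next step is a weighted form of the Hankel bound in [8]. For the indices with $p_n\ge2$ put $x_n=p_n-1$ and
$$W_b=\Big[\frac{\mathbf b_n^T\mathbf b_k}{x_n+x_k}\Big],\qquad W_c=\Big[\frac{\mathbf c_n^T\mathbf c_k}{x_n+x_k}\Big].\tag{3.7}$$
For a real unit vector $v$ let $\beta(s)=\sum v_n\mathbf b_n/(s-p_n)$ and $\gamma(s)=\sum v_n\mathbf c_n/(s-p_n)$. By (3.1), the residues of $\beta^TT\gamma/(s+1)^9$ in $\mathrm{Re}\,s>1$ sum to $\sum v_n^2/(p_n+1)^9\ge(q+1)^{-9}$. Integrate along $\mathrm{Re}\,s=1$ and use (3.6) and the Cauchy–Schwarz inequality:
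$$\varepsilon_N\le18d\,(q+1)^9\,(v^TW_bv)^{1/2}(v^TW_cv)^{1/2}.\tag{3.8}$$
In particular, $W_b>0$.

It remains to estimate $\lambda_{\min}(W_b)$. With $X=\mathrm{diag}\{x_n\}$ and $B=\mathrm{col}\{\mathbf b_n^T\}$ we have $XW_b+W_bX=BB^T$. Hence $\|W_b^{-1/2}B\|^2\le2\,\mathrm{tr}X$, and the $d\times d$ matrix $\Phi(s)=I+B^TW_b^{-1}(sI-X)^{-1}B$ satisfies
$$\det\Phi(s)=\frac{\det(sI+W_bXW_b^{-1})}{\det(sI-X)}=\prod_n\frac{s+x_n}{s-x_n}.$$
At $s=q/\sqrt2+i$, Lemma 1.1 gives
$$\kappa^{m/d-o(m)}\le\|\Phi(s)\|\le1+(2\,\mathrm{tr}X)^{1/2}\|B\|\,\lambda_{\min}(W_b)^{-1/2}.$$
So $\lambda_{\min}(W_b)\le\kappa^{-2m/d+o(m)}$. Insert the corresponding eigenvector in (3.8). In general $\|W_c\|=O(q)$, and $W_c=W_b$ if $\mathbf c=\mathbf b$. The outcome is as follows.

**Theorem 3.2.** Let $d$ be fixed and $N\ge N_0$. A tail-robust LTI controller can exist only if $\varepsilon_N\le\kappa^{-m/d+o(m)}$. For $\mathbf c=\mathbf b$ it can exist only if $\varepsilon_N\le\kappa^{-2m/d+o(m)}$. For $\mathbf c=\mathbf b\in L^2(\Gamma_N)^d$ this means $N\ge\kappa^{4m/d-o(m)}$.

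**Remark 3.2.** Rapid decay of the eigenvalues of matrices such as (3.7) is well known [2]. The rate $\kappa^{-2m}$ is that of the least eigenvalue of the $m\times m$ Hilbert matrix [21]. It appears here because the unstable poles in 2D are equally spaced on average.

## 4. Controller design and sharpness of the bounds

### 4.1 Gains and stability analysis

Let $q\ge\max\{2,\lambda_1\}$. Assume that $(A_0,B_0)$ is controllable and $(A_0,C_0)$ is observable. Now define $W_b,W_c>0$ by (3.7) with $x_n=p_n+2\ge1$, $n\le N_0$, and put $X=A_0+2I$. We use the minimum-energy gains
$$K_0=B_0^TW_b^{-1},\qquad L_0=W_c^{-1}C_0^T.\tag{4.1}$$
Let
$$\sigma=\big(\lambda_{\min}(W_b)\lambda_{\min}(W_c)\big)^{1/2},\qquad H=2\,\mathrm{tr}X\sim|\Omega|q^2/(4\pi).$$
Suppose that $\tau_M\le1/(4H)$ and $|\tau_u-\hat\tau_u|\le h$.

Put $e_n=z_n-\hat z_n$ and
$$\upsilon(t)=u(t-\tau_u)-u(t-\hat\tau_u),\qquad\zeta=\sum_{N_0<n\le N}\mathbf c_ne_n+\sum_{n>N}\mathbf c_nz_n.$$
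In the variables $\xi=W_b^{-1/2}\hat z^{N_0}$ and $\eta=W_c^{1/2}\mathrm{col}\{e_n\}_{n\le N_0}$ we have
$$\begin{aligned}
\dot\xi&=(Y_b-2I)\xi-J_bJ_b^T\xi(t-\hat\tau_u)+W_b^{-1/2}W_c^{-1/2}J_c\,\iota,\\
\dot\eta&=(Y_c-2I)\eta-J_cJ_c^T\eta(t-\tau_y)-J_c\zeta(t-\tau_y)+W_c^{1/2}B_0\upsilon,\\
u&=-J_b^T\xi,\qquad\iota=J_c^T\eta(t-\tau_y)+\zeta(t-\tau_y),
\end{aligned}\tag{4.2}$$
where
$$Y_b=W_b^{-1/2}XW_b^{1/2},\quad J_b=W_b^{-1/2}B_0,\quad Y_c=W_c^{1/2}XW_c^{-1/2},\quad J_c=W_c^{-1/2}C_0^T.$$
Both pairs satisfy $Y+Y^T=JJ^T$, and $Y$ has the eigenvalues $x_n$. It follows that $\|J\|^2\le H$, and that $\|Y\|\le H$ because $2\|Y\|_F^2\le\|Y+Y^T\|_F^2\le H^2$.

Define
$$\|f\|_t=\operatorname*{ess\,sup}_{0\le r\le t}e^{r/2}|f(r)|,\qquad[f]_t^2=\int_0^te^{2r}|f(r)|^2dr.$$
We write $\alpha\lesssim\beta$ if $\alpha\le q^C\beta+D$. Here $C$ depends only on the domain and the shapes. The term $D$ is a multiple of the norm of the initial history, with a factor independent of $t$ and of the delays.

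**Lemma 4.1.** For either pair $(Y,J)$ and any delay $\tau\le1/(4H)$, the solutions of $\dot x=(Y-2I)x-JJ^Tx(t-\tau)+f$ satisfy $\|x\|_t+\|\dot x\|_t\lesssim\|f\|_t$.

*Proof.* We use the small-gain treatment of delays from [11]. With $v=J^Tx$ and $\vartheta=v-v(t-\tau)$,
$$\dot x=-(Y^T+2I)x+J\vartheta+f,\qquad\|e^{-(Y^T+2I)t}\|\le e^{-2t}.$$

First, $\|J^T(sI+Y^T)^{-1}J\|\le H/|s|$ on $\mathbb C_+$. To see this, make $Y^T$ lower triangular by an orthogonal change of basis. Let $j_n^T$ be the rows of $J$. Then $|j_n|^2=2x_n$ and $(Y^T)_{nk}=j_n^Tj_k$ for $k<n$. For $\psi=(sI+Y^T)^{-1}Jg_0$ put $g_n=g_0-\sum_{k\le n}j_k\psi_k$. We get
$$\psi_n=\frac{j_n^Tg_{n-1}}{s+x_n},\qquad g_n=\Big(I-\frac{j_nj_n^T}{s+x_n}\Big)g_{n-1}.$$
The last matrix is a contraction. So $|J^T\psi|\le\sum_n2x_n|g_0|/|s|$, as claimed.

Since $|s|\le|s+2|$ for $\mathrm{Re}\,s\ge-1$, the gain from $\vartheta$ to $\dot v$ in the norm $[\cdot]_t$ is at most $H$. By superposition and Young's convolution inequality,
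$$[\dot v]_t\le H[\vartheta]_t+q^C[f]_t+D,\qquad[\vartheta]_t\le\tau_Me^{\tau_M}[\dot v]_t+D.$$
As $H\tau_Me^{\tau_M}\le\frac12$, we obtain $[\vartheta]_t\lesssim[f]_t$. Therefore
$$e^t|x(t)|\le|x(0)|+[J\vartheta+f]_t\lesssim[f]_t\le e^{t/2}\|f\|_t .$$
This bounds $\|x\|_t$. The equation then bounds $\|\dot x\|_t$. ∎

Lemma 4.1 and (4.2) give
$$\|u\|_t+\|\dot u\|_t\lesssim\sigma^{-1}\|\iota\|_t,\qquad\|\iota\|_t\lesssim\|\zeta\|_t+\|\upsilon\|_t .$$
For $N_0<n\le N$ we have $\dot e_n=p_ne_n+\mathbf b_n^T\upsilon$. For $n>N_0$ we have $|p_n|-\frac12\ge\lambda_n/(2q+2)$. Variation of constants and (2.2) give the first estimate below, and the definition of $\upsilon$ gives the second:
$$\|\zeta\|_t\lesssim\varepsilon_N\|u\|_t+\|\upsilon\|_t,\qquad\|\upsilon\|_t\lesssim h\|\dot u\|_t .$$
Thus $\|\iota\|_t\lesssim(\varepsilon_N+h)\sigma^{-1}\|\iota\|_t$.

If the resulting gain is less than one, then $\|\iota\|_t$ is bounded in $t$, and so are $\|\xi\|_t$, $\|\eta\|_t$ and $\|u\|_t$. Variation of constants then shows that the remaining modes decay like $e^{-t/2}$ in $V$. The coefficients with $n>N$ entered only through upper bounds on their norms. We collect these facts.

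**Theorem 4.1.** There is $C>0$, depending only on the domain and the shapes, with the following property. Let $q\ge\max\{2,\lambda_1\}$ and $N\ge N_0$. Let $(A_0,B_0)$ be controllable and $(A_0,C_0)$ observable. If
$$\tau_M\le\frac1{4H},\qquad|\tau_u-\hat\tau_u|\le h,\qquad q^C(\varepsilon_N+h)<\sigma,$$
then (2.1), (2.3) with the gains (4.1) is exponentially stable with decay rate $\frac12$. The delay-free controller is tail-robust. In particular, known delays up to $1/(4H)\sim\pi/(|\Omega|q^2)$ are tolerated for large $N$.

### 4.2 Rectangular domains

Let $\Omega=(0,a_1)\times(0,a_2)$ and $\Gamma_N=(0,a_1)\times\{0\}$, as in [20]. The eigenvalues are
$$\lambda_{k,l}=\pi^2\big(k^2/a_1^2+(l-\tfrac12)^2/a_2^2\big),\qquad k,l\ge1.$$
Let $\mathbf c=\mathbf b\in L^2(\Gamma_N)^d$ have the components
$$\sum_{k\equiv i\ (\mathrm{mod}\ d)}\frac1k\sin\frac{k\pi x_1}{a_1},\qquad i=1,\dots,d.\tag{4.3}$$
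Then $\mathbf b_{k,l}=\sqrt{a_1/a_2}\,k^{-1}\mathbf e_i$ for $k\equiv i$.

Assume that $a_1^2/a_2^2$ is a quadratic irrational. A difference of two eigenvalues below $q+1$ has the form $\pi^2a_1^{-2}(P+Qa_1^2/a_2^2)$, with integers $P,Q=O(q)$ not both zero. By Liouville's inequality it is at least $c_0/q$ in modulus.

The matrix $W_b=W_c$ splits into $d$ blocks, one for each class of $k$ modulo $d$. Cauchy's determinant formula shows that each block is invertible and that
$$(W_b^{-1})_{nn}=\frac{2x_n}{|\mathbf b_n|^2}\prod_{n'}\Big(\frac{x_n+x_{n'}}{x_n-x_{n'}}\Big)^2,\tag{4.4}$$
where $n'\ne n$ runs over the block of $n$. The prefactor is $O(q^2)$. For $\epsilon>0$,
$$\log\frac{x_n+x_{n'}}{|x_n-x_{n'}|}\le\log\frac{\max\{x_n+x_{n'},\epsilon q\}}{\max\{|x_n-x_{n'}|,\epsilon q\}}+\log^+\frac{\epsilon q}{|x_n-x_{n'}|}.$$

By lattice point counting, each class has $|\Omega|\Lambda/(4\pi d)+O(\sqrt\Lambda)$ eigenvalues below $\Lambda$. The first term on the right is a continuous function of $(x_n/q,x_{n'}/q)$ and does not exceed the left side. By (1.2), its sum over $n'$ is at most $\frac md(\log\kappa+o(1))$, uniformly in $n$.

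The number of $n'$ with $|x_n-x_{n'}|\le t$ is $O(t+\sqrt q)$, and it is zero for $t<c_0/q$. So the second term sums to at most
$$C\int_{c_0/q}^{\epsilon q}(t+\sqrt q)\,\frac{dt}t\le C\epsilon q+O(\sqrt q\log q).$$
Since $\epsilon$ is arbitrary, (4.4) gives
$$\sigma^{-1}\le\mathrm{tr}\,W_b^{-1}\le\kappa^{2m/d+o(m)}.$$

By Lemma 3.1, Theorem 4.1 applies with $N=\kappa^{4m/d+o(m)}$ and $h=\kappa^{-2m/d-o(m)}$. For $d=1$, the choice $\tau_y=\hat\tau_u=0$ shows that $h^*\ge h$. Comparison with Theorems 2.1, 3.1 and 3.2 gives our last result.

**Theorem 4.2.** Let $a_1^2/a_2^2$ be a quadratic irrational, let $d$ be fixed, and let the shapes be (4.3). The least $N$ for which (2.3) can be made tail-robust is $\kappa^{4m/d+o(m)}$. For $d=1$, the least $N$ for which some nominally stabilizing gains stabilize the delay-free PDE is $\kappa^{4m+o(m)}$, and
$$h^*(q)=\kappa^{-2m+o(m)},\quad\text{that is,}\quad\lim_{q\to\infty}\frac{\log h^*(q)}q=-\frac{|\Omega|}\pi\log(1+\sqrt2).$$
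The gains (4.1) attain both exponents at once, also for fast-varying delays.

## 5. Numerical example

The bounds (2.6) and (3.5) can be evaluated by hand. Take $a_1=\pi$, $a_2=\pi/\sqrt2$, $d=1$ and $q=12$. The shape (4.3) is $b=c=(\pi-x_1)/2$, and $b_{k,l}^2=\sqrt2/k^2$. The eigenvalues begin with $1.5,\ 4.5,\ 5.5,\ 8.5,\ 9.5,\ 13.5$. So
$$m=N_0=5,\qquad\sum_{n\le5}p_n=30.5,\qquad H=81,\qquad p_2=7.5,\qquad\Pi_2=1/462.$$

For (2.3) we have $\nu\le10$, and the logarithm in (3.5) is at most $\log396<6$. Stability thus requires $\varepsilon_N\le\sqrt2/48510$.

Let $l_0$ be the least $l$ with $\lambda_{1,l}>\lambda_N$. Since $\lambda_{1,l}\le2l^2$, we have $\varepsilon_N\ge\sqrt2/(2l_0)$. Hence $l_0\ge24255$ and $\lambda_N>1.17\cdot10^9$. All modes with $k\le24000$ and $l\le17000$ lie below this level, so $N>4\cdot10^8$.

**Table 1.** Bounds for five unstable modes.

| Quantity | Bound | Source |
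|---|---|---|
| Margin for an unknown input delay, one sensor | $<5.6\cdot10^{-6}$ | Theorem 2.1 |
| The same margin with a generic second sensor | $\ge1/61$ | Proposition 2.1 |
| Tolerable known fast-varying delays, one sensor, large $N$ | $\ge1/324$ | Theorem 4.1 |
| Dimension of (2.3), one sensor, any nominally stabilizing gains | $>4\cdot10^8$ | Theorem 3.1 |

## 6. Conclusions

For the 2D heat equation with one actuator and one sensor, known delays of order $q^{-2}$ can be tolerated under the usual controllability and observability condition. The margin of LTI controllers for an unknown input delay is exponentially small in $q$, wherever the pair is placed. For a collocated boundary pair the modal observer must also be exponentially large, and both exponents are exact on explicit rectangles.

We do not know the exact exponents for non-collocated pairs. For $d\ge2$ the bound on $N$ is proved only for tail-robust designs. The delay bound does not cover time-varying controllers, which are known to enlarge constant-delay margins [16]. The bound on $N$ concerns modal truncation, and it suggests using other approximations of the stable part [5, 6] when several modes are unstable.
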